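# How Many Features Does Distributionally Robust Approximate Dynamic Programming Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust approximate dynamic programming (DRADP) selects a policy by maximizing a lower bound on the return that is built from linear features. Its known guarantees require features that approximate the optimal value function. This paper determines how many features DRADP needs when they are chosen without knowing the transitions. For deterministic problems with $N$ states, one initial state, and horizon $H=1/(1-\gamma)$, a policy loss of $\epsilon H$ takes order $H^3\ln(1/\epsilon)\ln N$ features, up to a factor of $\ln H$. We find the exact order when $N$ is a sufficiently large polynomial in $H$. The lower bound holds even for randomized features that are tailored to the rewards and the initial state. We also characterize when the DRADP bound is exact, strengthen its main error bound, and show that a horizon-free bound claimed for it is false.

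## 1 Introduction

Approximate dynamic programming (ADP) solves a large Markov decision process (MDP) using a small number of features. Most error bounds assume that these features nearly represent the optimal value function. Designing such features can be as hard as solving the MDP, so it is useful to know what a method can achieve with features that are not tuned to the problem.

The usual guarantees give a discouraging answer. The error bounds of approximate linear programming (ALP; de Farias and Van Roy, 2003) and approximate bilinear programming (Petrik and Zilberstein, 2011) are vacuous in the worst case unless there are about as many features as states. Petrik (2012) introduced DRADP, which maximizes the worst return over a superset of the occupancy frequencies of a policy. He showed that this lower bound is exact when the feature matrix is invertible, and he bounded the policy loss by the smallest representable Bellman residual. He also stated a bound with no dependence on the horizon. That bound would imply that two features solve every MDP with a single initial state.

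In this paper, we show that the truth lies far from both extremes. Let $N$ be the number of states and $H=1/(1-\gamma)$ the horizon. Let $m^\star$ be the smallest number of features, chosen in advance, with which DRADP loses at most $\epsilon H$ on deterministic MDPs with one initial state and rewards in $[-1,1]$. For sufficiently large $N$, we prove that

$$
c\,H^3\ln\frac1\epsilon\cdot\frac{\ln N}{\ln H}\;\le\; m^\star\;\le\; C\,H^3\ln\frac1\epsilon\cdot\min\Bigl\{\ln N,\ \Bigl(\frac{\ln N}{\ln H}\Bigr)^2\Bigr\},
$$

where $c$ and $C$ are absolute constants. The known guarantees can therefore be improved exponentially in the number of features, but the cubic dependence on the horizon cannot be removed. For stochastic MDPs whose optimal policy stays within $k$ states, the same bounds hold with $kH^2$ in place of $H^3\ln(1/\epsilon)$. With enough features the loss is then zero, and with too few it can be $H/5$.

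The gain comes from pessimism. A lower bound on the return must be accurate only on the states that a good policy visits. Elsewhere the value function may be very low, provided that it is nearly constant. The discount factor absorbs relative fluctuations of order $1/H$, and $O(kH^2\ln N)$ features suffice to single out $k$ states with this precision. Our lower bound shows that such flatness is unavoidable: unreachable states with zero reward can force it on every feasible value function at once.

Random features have been analyzed for policy evaluation (Ghavamzadeh et al., 2010; Fard et al., 2012) and for ALP (Pakiman et al., 2020). Those results assume that the value function is close to a known class, while ours make no such assumption. Our exactness condition is a discounted analogue of the conditions for sparse recovery of Donoho and Tanner (2005) and Cohen et al. (2009). The proof of our error bound uses the idea of planning within an envelope of states (Dean et al., 1995).

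The lower bound uses the rank argument of Alon (2009). Low-rank approximations of the identity matrix also underlie the lower bounds of Du et al. (2020) and Lattimore et al. (2020), which count samples under misspecified features. Nelson et al. (2012) bound the size of deterministic linear sketches for recovering vectors. We are not aware of an earlier bound, other than the trivial one, on the number of transition-independent features that DRADP needs.

Section 2 defines DRADP and explains why the existing bounds do not settle the question. Section 3 refutes the horizon-free bound and characterizes exactness. Section 4 proves a stronger error bound and constructs the features. Finally, Section 5 proves the lower bounds.

Like the error bounds of Petrik (2012), our results concern DRADP with all of its constraints. They count features and make no claim about samples or running time.

## 2 Framework and Notation

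In this section, we fix the notation and recall the DRADP bound. For $z\in\mathbb R^{\mathcal S}$, the vectors $z^+$ and $z^-$ are its positive and negative parts, and $z(T)=\sum_{s\in T}z(s)$. The complement of a set $T$ is $T^c$, and its indicator is $\mathbf 1_T$.

An MDP has a set $\mathcal S$ of $N$ states, finitely many actions, transition probabilities $P$, rewards $r$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A deterministic policy $\pi$ has a transition matrix $P_\pi$ and a reward vector $r_\pi$. Its *occupancy frequency* and its *return* are

$$
d_\pi=(1-\gamma)(I-\gamma P_\pi^{\mathsf T})^{-1}\alpha,\qquad \rho(\pi)=H\,r_\pi^{\mathsf T}d_\pi .
$$

The Bellman operators are $L_\pi v=r_\pi+\gamma P_\pi v$ and $Lv=\max_\pi L_\pi v$. A policy is *greedy* for $v$ when $L_\pi v=Lv$. The optimal value function $v^\star$ is the fixed point of $L$, the policy $\pi^\star$ is greedy for $v^\star$, and $\rho^\star=\alpha^{\mathsf T}v^\star$. The *policy loss* of $\pi$ is $\rho^\star-\rho(\pi)$.

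The features are the columns of a matrix $\Phi\in\mathbb R^{N\times m}$ with rows $\phi(s)^{\mathsf T}$ and column space $\tilde{\mathcal V}$. We always make the following assumption, as does Petrik (2012).

**Assumption 2.1.** The constant function $\mathbf 1$ belongs to $\tilde{\mathcal V}$.

**Definition 2.2** (Petrik, 2012). For a deterministic policy $\pi$, let

$$
\tilde D(\pi)=\bigl\{d\ge \mathbf 0:\ \Phi^{\mathsf T}(I-\gamma P_\pi^{\mathsf T})d=(1-\gamma)\Phi^{\mathsf T}\alpha\bigr\},\qquad
\tilde\rho(\pi)=H\min_{d\in\tilde D(\pi)}r_\pi^{\mathsf T}d .
$$

A *DRADP solution* is any policy $\bar\pi$ that maximizes $\tilde\rho$.

By Assumption 2.1, each $d\in\tilde D(\pi)$ is a probability distribution. Because $d_\pi\in\tilde D(\pi)$, we have $\tilde\rho(\pi)\le\rho(\pi)$. Linear programming duality gives

$$
\tilde\rho(\pi)=\max\bigl\{\alpha^{\mathsf T}v:\ v\in\tilde{\mathcal V},\ v\le L_\pi v\bigr\}. \tag{1}
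$$

The original formulation also admits randomized policies. Its objective is convex in the policy, so a randomized maximizer is a mixture of deterministic maximizers. We therefore consider deterministic policies only.

The main error bound of Petrik (2012) is

$$
\rho^\star-\rho(\bar\pi)\le 2H\min_{v\in\tilde{\mathcal V}}\|v-Lv\|_\infty . \tag{2}
$$

When $|r|\le1$, every policy has a loss of at most $2H$. The next proposition shows that (2) may say no more than this. It also shows that the optimistic bound computed by ALP has the same weakness.

**Proposition 2.3.** *Fix any $\Phi$ with $m\le N-2$. Each of the following holds for some deterministic MDP with one initial state and $|r|\le1$.*

*(i) $\|v-Lv\|_\infty\ge1$ for all $v\in\tilde{\mathcal V}$.*

*(ii) $\rho^\star=0$, but $\alpha^{\mathsf T}v\ge\gamma H$ for all $v\in\tilde{\mathcal V}$ with $v\ge Lv$.*

*Proof.* Fix the initial state $s_0$, and choose $z\ne\mathbf 0$ with $z(s_0)=0$ and $\Phi^{\mathsf T}z=\mathbf 0$. Since $\mathbf 1^{\mathsf T}z=0$, we may scale $z$ so that $z^+$ and $z^-$ are distributions.

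For (i), make each state $s$ absorbing with reward $\operatorname{sign}z(s)$. Then $z^{\mathsf T}(Lv-v)=\|z\|_1$ for all $v\in\tilde{\mathcal V}$.

For (ii), give $s_0$ one action leading to each state in the support of $z^+$, and make all other states absorbing. The reward is 1 on the support of $z^-$ and 0 elsewhere, so $\rho^\star=0$. If $v\in\tilde{\mathcal V}$ and $v\ge Lv$, then $(z^+)^{\mathsf T}v=(z^-)^{\mathsf T}v\ge H$. Some successor of $s_0$ thus has a value of at least $H$, and $v(s_0)\ge\gamma H$. ∎

## 3 Exactness of Distributionally Robust Bounds

This section identifies the property of the features that makes $\tilde\rho$ exact. We begin with the second bound in Section 4 of Petrik (2012), which states that

$$
\rho^\star-\rho(\bar\pi)\le\min\bigl\{\|v-v^\star\|_{1,\alpha}:\ v\in\tilde{\mathcal V},\ v\le v^\star\bigr\}. \tag{3}
$$

If $\alpha$ is concentrated on $s_0$ and $\mathbf 1_{\{s_0\}}\in\tilde{\mathcal V}$, then the right-hand side is zero in every MDP.

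**Proposition 3.1.** *The bound (3) is false. There is a three-state MDP in which its right-hand side is $0$ and its left-hand side is $\gamma^2H$.*

*Proof.* The states $s_1$ and $s_2$ are absorbing, with rewards 1 and 0. In the initial state $s_0$, one can *stay* with reward 0 or *go* to $s_1$ with reward $-\gamma$. The features are $\mathbf 1$ and $\mathbf 1_{\{s_0\}}$.

Each feasible $v$ in (1) has $v(s_1)=v(s_2)\le0$, so $\tilde\rho(\text{go})\le-\gamma$. The choice $v=\mathbf 0$ shows that $\tilde\rho(\text{stay})\ge0$. DRADP therefore stays and loses $\gamma H-\gamma=\gamma^2H$. ∎

The published proof treats $v\le L_{\pi^\star}v$ and $v\le v^\star$ as equivalent, but only the first implies the second. To obtain a correct statement, one must consider all the states that a policy visits, together with how well the features separate them from the rest.

**Definition 3.2.** The *aliasing coefficient* $\beta(T)$ of a set $T\subseteq\mathcal S$ is the smallest $\beta\ge0$ such that

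$$
z^+(T)\le\beta\,\|z^+\|_1\qquad\text{whenever }\Phi^{\mathsf T}z=\mathbf 0 .
$$

In words, consider two distributions with disjoint supports and equal feature means. Then $\beta(T)$ is the most mass that either can place on $T$. Every $z$ in the definition has $\|z^+\|_1=\|z^-\|_1$, so also $z^-(T)\le\beta(T)\|z^+\|_1$. Adding features never increases $\beta(T)$.

**Theorem 3.3.** *Fix $\Phi$, $\gamma$, and $T\subseteq\mathcal S$.*

*(i) If $\beta(T)<1-\gamma$, then $\tilde\rho(\pi)=\rho(\pi)$ for every MDP and every policy $\pi$ with $d_\pi(T)=1$.*

*(ii) If $\beta(T)\ge1-\gamma$, then some MDP with rewards in $\{0,1\}$ has a policy $\pi$ with $d_\pi(T)=1$, $\rho(\pi)=H$, and $\tilde\rho(\pi)=0$.*

*Proof.* (i) The support $T_0\subseteq T$ of $d_\pi$ contains the support of $\alpha$ and is closed under $P_\pi$. Take $d\in\tilde D(\pi)$ and let

$$
z=(I-\gamma P_\pi^{\mathsf T})d-(1-\gamma)\alpha . \tag{4}
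$$

Then $\Phi^{\mathsf T}z=\mathbf 0$ and $z\le d$. For $s\notin T_0$, we have

$$
z(s)=d(s)-\gamma\sum_{s'\notin T_0}d(s')P_\pi(s',s).
$$

Summing over $s\notin T_0$ gives $z(T_0^c)\ge(1-\gamma)\,d(T_0^c)\ge(1-\gamma)\,z^+(T_0^c)$. Using $\mathbf 1^{\mathsf T}z=0$, we obtain

$$
\beta(T)\|z^+\|_1\ \ge\ z^-(T_0)\ =\ z^+(T_0)+z(T_0^c)\ \ge\ (1-\gamma)\|z^+\|_1 .
$$

This forces $z=\mathbf 0$, and hence $d=d_\pi$.

(ii) By compactness, there is a $z$ with $\Phi^{\mathsf T}z=\mathbf 0$, $\|z^+\|_1=1$, and $z^+(T)\ge1-\gamma$. Let $T_0=\{s\in T:z(s)>0\}$, and let $\alpha$ be $z^+$ conditioned on $T_0$. Then $\nu=(z^+-(1-\gamma)\alpha)/\gamma$ is a distribution.

The MDP has one action. States in $T_0$ are absorbing with reward 1. All other states have reward 0 and move to a state drawn from $\nu$. Thus $d_\pi=\alpha$ and $\rho(\pi)=H$. The distribution $d=z^-$ vanishes on $T_0$, so it earns no reward, and

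$$
(I-\gamma P_\pi^{\mathsf T})d-(1-\gamma)\alpha=z^--\gamma\nu-(1-\gamma)\alpha=-z .
$$

Therefore $d\in\tilde D(\pi)$ and $\tilde\rho(\pi)=0$. ∎

As $\gamma\to0$, the condition becomes $\beta(T)<1$, which is the condition for recovering nonnegative vectors supported on $T$ (Donoho and Tanner, 2005). Theorem 3.3 shows that the dynamics tighten this requirement by exactly the factor $1-\gamma$. In the worst case, the bound passes from exact to useless at the threshold.

## 4 Approximation Error Bounds

We now allow the optimal policy to leave $T$. Let $\tau_T$ be the first time $t\ge0$ at which $\pi^\star$, started from $\alpha$, is outside $T$. We use the convention $\gamma^\infty=0$.

**Theorem 4.1.** *Suppose that $T\subseteq\mathcal S$ has $\beta(T)<1/(H+1)$, and let $\theta=H\beta(T)/(1-\beta(T))<1$. Then every DRADP solution satisfies*

$$
\rho^\star-\rho(\bar\pi)\ \le\ \rho^\star-\tilde\rho(\bar\pi)\ \le\ \frac{\mathbb E[\gamma^{\tau_T}]}{1-\theta}\cdot 2H\min_{v\in\tilde{\mathcal V}}\|v-Lv\|_\infty . \tag{5}
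$$

*Proof.* Let $\Delta=2\min_{v\in\tilde{\mathcal V}}\|v-Lv\|_\infty$. Subtracting the constant $H\Delta/2$ from a minimizer gives $v_0\in\tilde{\mathcal V}$ with $\mathbf 0\le Lv_0-v_0\le\Delta\mathbf 1$. By Lemma A.1, $v_0\le v^\star\le v_0+H\Delta\mathbf 1$. Define

$$
G=\frac{H\Delta}{1-\theta},\qquad \underline v=v_0-\theta G\,\mathbf 1\in\tilde{\mathcal V}.
$$

Then $\mathbf 0\le v^\star-\underline v\le G\mathbf 1$ and $L\underline v\ge\underline v+(1-\gamma)\theta G\,\mathbf 1$.

First, we solve the MDP that stops with the payoff $\underline v$ on leaving $T$. Let $Kv$ equal $Lv$ on $T$ and $\underline v$ on $T^c$. The operator $K$ is a monotone contraction with $K\underline v\ge\underline v$ and $Kv^\star\le v^\star$. Its fixed point $h$ therefore satisfies $\underline v\le h\le v^\star$. Let $\pi$ be greedy for $h$. On $T$ we have $Lh=h$, and on $T^c$ we have $Lh\ge L\underline v\ge h+(1-\gamma)\theta G$. Hence

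$$
L_\pi h-h\ \ge\ (1-\gamma)\,\theta G\,\mathbf 1_{T^c}. \tag{6}
$$

Next, we show that $\tilde\rho(\pi)\ge\alpha^{\mathsf T}h$, even though $h$ need not be representable. Take $d\in\tilde D(\pi)$, define $z$ by (4), and write $\beta=\beta(T)$. Since $z\le d$,

$$
\|z^+\|_1=z^+(T)+z^+(T^c)\le\beta\|z^+\|_1+d(T^c).
$$

It follows that

$$
z^-(T)\le\beta\|z^+\|_1\le\frac{\beta}{1-\beta}\,d(T^c)=(1-\gamma)\,\theta\,d(T^c). \tag{7}
$$

The function $h-\underline v$ vanishes on $T^c$ and takes values in $[0,G]$. Because $z^{\mathsf T}\underline v=0$, we get $z^{\mathsf T}h\ge-G\,z^-(T)$. Then (6) and (7) give

$$
\begin{aligned}
r_\pi^{\mathsf T}d&=(1-\gamma)\alpha^{\mathsf T}h+d^{\mathsf T}(L_\pi h-h)+z^{\mathsf T}h\\
&\ge(1-\gamma)\alpha^{\mathsf T}h+(1-\gamma)\theta G\,d(T^c)-G\,z^-(T)\ \ge\ (1-\gamma)\alpha^{\mathsf T}h .
\end{aligned}
$$

Thus $\tilde\rho(\bar\pi)\ge\tilde\rho(\pi)\ge\alpha^{\mathsf T}h$.

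Finally, $w=v^\star-h$ takes values in $[0,G]$ and satisfies $w\le\gamma P_{\pi^\star}w$ on $T$. Iterating this inequality up to time $\min\{\tau_T,t\}$ and letting $t\to\infty$ yields $\rho^\star-\alpha^{\mathsf T}h\le G\,\mathbb E[\gamma^{\tau_T}]$. ∎

The choice $T=\emptyset$ recovers (2). For larger sets, the Bellman residual is multiplied by the discounted probability that the optimal policy ever leaves $T$. The set $T$ is not an input to DRADP, so (5) holds for the best admissible set.

It remains to construct features with small aliasing coefficients. Note that $\beta(T)\le1/(3H)$ implies $\theta\le1/2$. Let $R(N,H)$ be the smallest rank of an $N\times N$ matrix with unit diagonal whose other entries are at most $1/(12H)$ in absolute value. The second construction below combines such a matrix with the two-choice hashing of Pagh and Rodler (2004). The bound on $R$ is the standard Reed–Solomon construction (see Nelson et al., 2012).

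**Proposition 4.2.** *Let $H\ge2$, $N\ge2$, and $k\ge1$.*

*(i) There is a matrix of $O(kH^2\ln N)$ features such that $\beta(T)\le1/(3H)$ for all $T$ with $|T|\le k$.*

*(ii) There is a random matrix of $15k\,R(N,H)+1$ features such that each fixed $T$ with $|T|\le k$ has $\beta(T)\le1/(3H)$ with probability at least $1-1/(40k)$.*

*(iii) $R(N,H)\le\bigl(24H\lceil\ln N/\ln H\rceil\bigr)^2$.*

*Proof.* (i) Let $m=\lceil36C_0^2kH^2\ln(eN)\rceil$, with $C_0$ from Lemma A.2. If $m\ge N$, use the identity matrix. Otherwise use the matrix of that lemma together with the constant feature. When $\Phi^{\mathsf T}z=\mathbf 0$, we have $\|z\|_1=2\|z^+\|_1$, and so

$$
z^+(T)\le\sqrt k\,\|z\|_2\le2C_0\sqrt{k\ln(eN)/m}\;\|z^+\|_1\le\|z^+\|_1/(3H).
$$

(ii) Let the matrix $E$ attain $R(N,H)$. Each state $s$ draws two of $B=15k$ buckets, independently and uniformly. Let $X_b$ be the set of states that drew bucket $b$. The features are the constant and the products $\mathbf 1_{X_b}\cdot\psi$, where $\psi$ ranges over a basis of the row space of $E$.

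By Hall's theorem, the states $t\in T$ can be assigned distinct buckets $b_t$ with $t\in X_{b_t}$, unless some $i\ge2$ of them drew only from a set of $i-1$ buckets. That event has probability at most

$$
\sum_{i=2}^k\binom ki\binom B{i-1}\Bigl(\frac{i-1}B\Bigr)^{2i}
\le\sum_{i\ge2}\frac{i-1}{eB}\Bigl(\frac{e^2k}B\Bigr)^i\le\frac1{eB}\le\frac1{40k}.
$$

Suppose that the assignment exists and that $\Phi^{\mathsf T}z=\mathbf 0$. Let $T'=\{t\in T:z(t)>0\}$, and define $f\in\tilde{\mathcal V}$ by

$$
f(s)=\sum_{t\in T'}\mathbf 1_{X_{b_t}}(s)\,E(t,s).
$$

Each state lies in at most two buckets, so $\|f-\mathbf 1_{T'}\|_\infty\le1/(6H)$. Since $z^{\mathsf T}f=0$, we conclude that $z^+(T)\le\|z\|_1/(6H)=\|z^+\|_1/(3H)$.

(iii) Let $\ell=\lceil\ln N/\ln H\rceil$, and choose a prime $p\in[12H\ell,24H\ell]$. As $p^\ell\ge N$, we can assign distinct polynomials over $\mathbb F_p$ of degree less than $\ell$ to the states. Let $E(t,s)$ be the fraction of $\mathbb F_p$ on which the polynomials of $t$ and $s$ agree. The diagonal entries are 1 and the others are below $\ell/p$. The matrix $pE$ is the Gram matrix of the indicators of the polynomials' graphs in $\mathbb F_p^2$, so its rank is at most $p^2$. ∎

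These features do not depend on the MDP, and they can be appended to any problem-specific features. Theorem 4.1 and part (i) give the following guarantee.

**Corollary 4.3.** *Let $H\ge2$. There is one matrix of $O(kH^2\ln N)$ features with which, in every MDP with $|r|\le1$,*

$$
\rho^\star-\rho(\bar\pi)\le4H\min_{|T|\le k}\mathbb E[\gamma^{\tau_T}].
$$

*In particular, the loss is zero if $\pi^\star$ visits at most $k$ states. It is at most $4H\gamma^k$ if the MDP is deterministic and has one initial state.*

## 5 Lower Bounds on the Number of Features

In this section, we show that no choice of features does substantially better. The hard MDPs have two actions, and their initial state and rewards are fixed. Only the positions of the states in the transition graph are random.

Fix an initial state $s_0$ and a goal state $g$, and order the remaining states uniformly at random. Call the first $k$ of them $t_1,\dots,t_k$. If an odd number remain, make the next one absorbing. The rest form the *background* $U$ and are grouped into consecutive pairs; $\sigma(s)$ denotes the partner of $s\in U$.

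Each background state moves to its partner. The goal is absorbing with reward 1, and all other states except $s_0$ have reward 0. The two actions differ only in $s_0$, where *stay* remains in $s_0$ with reward 0. The action *go* is defined in one of two ways.

- **Path.** The action *go* has reward $-\gamma^{k+1}$ and leads to $t_1$. The process then follows $t_1\to t_2\to\dots\to t_k\to g$. This MDP is deterministic.
- **Fan.** The action *go* has reward $-\gamma^2/2$. It remains in $s_0$ with probability $\gamma$ and otherwise moves to a uniformly random $t_i$. Each $t_i$ moves to $g$.

The background is unreachable, but it constrains every feasible $v$ in (1):

$$
v(s)\le\gamma\,v(\sigma(s))\qquad\text{for all }s\in U. \tag{8}
$$

Each inequality involves just two states. Together, however, they force every representable function that satisfies them to be nearly constant on almost all of $U$.

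**Lemma 5.1.** *Fix $\Phi$, let $\kappa=2\lceil8m\ln N\rceil$, and suppose that $\kappa\le|U|/6$. With probability at least $1-1/N$, every $v\in\tilde{\mathcal V}$ that satisfies (8) has a level $M\ge0$ such that*

$$
|v(s)+M|\le\frac M{H-1}
$$

*for all but at most $2\kappa$ states $s\in U$.*

*Proof.* Condition on $U$, so that $\sigma$ is a uniformly random perfect matching. Fix $W,Z\subseteq U$ with $|W|\ge\kappa$ and $|Z|\ge|U|/2$. Reveal the partners of $\kappa/2$ states of $W$ one at a time, always choosing a state whose partner is still unknown. At each step, at least $|U|/2-\kappa\ge|U|/3$ of the possible partners lie in $Z$. Hence

$$
\mathbb P[\sigma(W)\cap Z=\emptyset]\le(2/3)^{\kappa/2}\le N^{-3m}.
$$

Call a subset of $U$ *linear* if it equals $\{s\in U:f(s)>0\}$ for some $f\in\tilde{\mathcal V}$. By Lemma A.3, there are at most $N^m$ linear sets. A union bound shows that the following holds with probability at least $1-N^{-m}$:

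$(\ast)$ If $W$ and $U\setminus Z$ are linear, $|Z|\ge|U|/2$, and $\sigma(W)\cap Z=\emptyset$, then $|W|<\kappa$.

Assume $(\ast)$, and let $v\in\tilde{\mathcal V}$ satisfy (8). Applying (8) twice gives $v(s)\le\gamma^2v(s)$, so $v\le0$ on $U$. Let $-M$ be a median of $v$ on $U$. We use two pairs of subsets of $U$:

$$
W_1=\{v>-\gamma M\},\quad Z_1=\{v\le-M\},\qquad W_2=\{v<-M/\gamma\},\quad Z_2=\{v\ge-M\}.
$$

The sets $W_i$ and $U\setminus Z_i$ are linear by Assumption 2.1, and $|Z_i|\ge|U|/2$. If $s\in W_1$, then $v(\sigma(s))\ge v(s)/\gamma>-M$. If $s\in W_2$, then $v(\sigma(s))\le\gamma v(s)<-M$. So $\sigma(W_i)\cap Z_i=\emptyset$, and $(\ast)$ gives $|W_i|<\kappa$ for both $i$.

On the rest of $U$, we have $-M/\gamma\le v\le-\gamma M$. The claim follows because $(1-\gamma)/\gamma=1/(H-1)$. ∎

The next lemma shows that, in a small feature space, few tuples of states can be raised above a flat background. Its proof applies the rank argument of Alon (2009) to a product of powers.

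**Lemma 5.2.** *Let $\lambda\ge10$ and $q,j\ge1$ be integers with $m\le qj\lambda^2/100$. Let $B_1,\dots,B_j\subseteq\mathcal S$ each have $n=\lambda^{2q}$ elements. Call a tuple $t\in B_1\times\dots\times B_j$ isolated if some $f\in\tilde{\mathcal V}$ satisfies*

$$
f(t_i)>0\quad\text{and}\quad|f(s)|\le f(t_i)/\lambda\qquad\text{for all }i\text{ and all }s\in B_i\setminus\{t_i\}.
$$

*Then the fraction of tuples that are isolated is at most $8^{-j}$.*

*Proof.* Let $\mathcal I$ be the set of isolated tuples, and let $f_t=\Phi x_t$ be a witness for $t\in\mathcal I$. Define the $\mathcal I\times\mathcal I$ matrix

$$
E(t,t')=\prod_{i=1}^j\Bigl(\frac{f_t(t'_i)}{f_t(t_i)}\Bigr)^q .
$$

Its diagonal entries are 1. The sum of squares in row $t$ is at most

$$
\prod_{i=1}^j\sum_{s\in B_i}\Bigl(\frac{f_t(s)}{f_t(t_i)}\Bigr)^{2q}\le(1+n\lambda^{-2q})^j=2^j .
$$

Lemma A.4 therefore gives $|\mathcal I|\le2^j\operatorname{rank}E$.

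Up to a scaling of the rows, column $t'$ lists the values of the polynomial $\prod_i(\phi(t'_i)^{\mathsf T}x)^q$ at the points $x_t$. This polynomial is homogeneous of degree $qj$ in $m$ variables. Consequently,

$$
\operatorname{rank}E\le\binom{m+qj-1}{qj}\le\Bigl(e+\frac{e\lambda^2}{100}\Bigr)^{qj}\le\Bigl(\frac{\lambda^2}{16}\Bigr)^{qj}\le\frac{n^j}{16^j}.
$$

Thus $|\mathcal I|\le8^{-j}n^j$. ∎

We can now prove the main lower bound.

**Theorem 5.3.** *Let $H\ge12$, $k\ge6$, and $N\ge\max\{H,k\}^8$. Fix any $\Phi$ with*

$$
m\le\frac{kH^2\ln N}{5000\ln H}.
$$

*With probability at least $1-1/N-2^{1-k/2}$ over the ordering of the states, every DRADP solution chooses* stay *in both MDPs. Its loss is then $\gamma^{k+2}H$ in the path and at least $H/5$ in the fan.*

*Proof.* Let $\mathcal B$ be the event that some $v\in\tilde{\mathcal V}$ satisfies (8) and has $v(t_i)>0$ for at least $k/2$ indices $i$. We first show that DRADP stays unless $\mathcal B$ occurs, and then bound the probability of $\mathcal B$.

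*DRADP goes only if $\mathcal B$ occurs.* The function $v=\mathbf 0$ is feasible in (1) for *stay*, so $\tilde\rho(\text{stay})\ge0$. If *go* is a DRADP solution, then some $v$ that is feasible for *go* has $v(s_0)\ge0$. This $v$ satisfies (8).

In the path, $0\le v(s_0)\le-\gamma^{k+1}+\gamma v(t_1)$ gives $v(t_1)>0$. The constraints $v(t_i)\le\gamma v(t_{i+1})$ then make every $v(t_i)$ positive.

In the fan, the constraint at $s_0$ gives

$$
0\le(1-\gamma^2)\,v(s_0)\le-\frac{\gamma^2}2+\frac{\gamma(1-\gamma)}k\sum_{i=1}^kv(t_i).
$$

The average of the $v(t_i)$ is therefore at least $\gamma H/2$. Since $v(t_i)\le\gamma v(g)\le\gamma H$, at least half of them are positive.

The return of *stay* is 0. The return of *go* is $\gamma^{k+1}(H-1)=\gamma^{k+2}H$ in the path and $\gamma^2H/(2+2\gamma)\ge H/5$ in the fan. These are the stated losses.

*Choice of parameters.* Let

$$
\lambda=\lfloor H-1\rfloor,\qquad q=\Bigl\lfloor\frac{\ln N}{8\ln H}\Bigr\rfloor,\qquad j=\lceil k/2\rceil,\qquad n=\lambda^{2q}\le N^{1/4}.
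$$

We have $\lambda\ge5H/6$ and $q\ge\ln N/(16\ln H)$. Hence $qj\lambda^2/100\ge kH^2\ln N/(4608\ln H)\ge m$, and Lemma 5.2 applies.

Also, $\kappa\le17m\ln N$ and $m\le N^{3/8}\ln N/12000$. Using $(\ln N)^2\le9N^{1/4}$, we get

$$
\kappa kn\le\frac{17}{12000}\,N^{3/4}(\ln N)^2\le\frac N{75}.
$$

Because $|U|\ge N/2$, Lemma 5.1 applies as well. Let $\mathcal F$ be the event in that lemma.

*The probability of $\mathcal B$.* After the ordering is drawn, draw $k(n-1)$ distinct states of $U$ uniformly at random. For each $i$, let $B_i$ consist of $t_i$ and its own $n-1$ of these additional states. Let $\mathcal E$ be the event that $(t_i)_{i\in J}$ is isolated in $\prod_{i\in J}B_i$ for some set $J$ of $j$ indices.

The whole experiment is invariant under permutations of $\mathcal S\setminus\{s_0,g\}$. Given $B_1,\dots,B_k$, the states $t_i$ are therefore independent and uniform in their sets. Lemma 5.2 and a union bound over $J$ give

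$$
\mathbb P[\mathcal E]\le\binom kj8^{-j}\le2^{-j}\le2^{-k/2}.
$$

Now fix an ordering in $\mathcal B\cap\mathcal F$. Choose a witness $v$ for $\mathcal B$, and take its level $M$ from Lemma 5.1. The additional states avoid the exceptional states of $v$ with probability at least $1-2\kappa kn/|U|\ge1/2$. When they do, $f=v+M\mathbf 1\in\tilde{\mathcal V}$ satisfies $|f|\le M/\lambda$ on all of them. Moreover, $f(t_i)>M\ge0$ for at least $j$ indices $i$. So $\mathcal E$ occurs.

We conclude that $\mathbb P[\mathcal B\cap\mathcal F]\le2\,\mathbb P[\mathcal E]$, and therefore $\mathbb P[\mathcal B]\le1/N+2^{1-k/2}$. ∎

The features in Theorem 5.3 may depend on $\gamma$, $\alpha$, and $r$, since these are the same for every ordering. They may also be random, since the theorem holds for each realization.

The failure does not come from an inability to represent the optimal policy. If $\mathbf 1_{\{s_0\}}$ is one of the features, then *go* is greedy for a large negative multiple of it, and the right-hand side of (3) is zero. DRADP nevertheless rejects *go*.

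The optimal policy in the fan visits $k+2$ states. By Corollary 4.3, $O(kH^2\ln N)$ features give zero loss on all such MDPs. By Theorem 5.3, a factor of order $\ln H$ fewer can cost a constant fraction of the horizon.

The path settles the deterministic case. Let $m^\star$ be the smallest $m$ for which some random matrix of $m$ features has the following property. In each deterministic MDP on $\mathcal S$ with one initial state and $|r|\le1$, with probability at least $2/3$, every DRADP solution has a loss of at most $\epsilon H$.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that, for $H\ge12$, $0<\epsilon\le1/e$, and $N\ge(H\ln(1/\epsilon))^8$,*

$$
c\,H^3\ln\frac1\epsilon\cdot\frac{\ln N}{\ln H}\;\le\; m^\star\;\le\; C\,H^3\ln\frac1\epsilon\cdot\min\Bigl\{\ln N,\ \Bigl(\frac{\ln N}{\ln H}\Bigr)^2\Bigr\}.
$$

*In particular, $m^\star=\Theta(H^3\ln(1/\epsilon))$ when $N$ is also bounded by a fixed power of $H$.*

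*Proof.* Write $\xi=\ln(1/\epsilon)\ge1$.

For the upper bound, let $k=\lceil H\ln(4/\epsilon)\rceil=O(H\xi)$, and let $T$ contain the states that $\pi^\star$ visits at times $0,\dots,k-1$. Use the smaller of the two constructions in Proposition 4.2. With probability at least $2/3$, we have $\theta\le1/2$. Since $\tau_T\ge k$ and $\|L\mathbf 0\|_\infty\le1$, Theorem 4.1 bounds the loss by $4H\gamma^k\le\epsilon H$.

For the lower bound, let $k=\lfloor H\xi/2\rfloor$. Then $k\ge6$, $k\ge H\xi/3$, and $N\ge\max\{H,k\}^8$. Because $\ln(1/\gamma)\le1/(H-1)$,

$$
(k+2)\ln\frac1\gamma\le\frac{H\xi/2+2}{H-1}<\xi,
$$

and so $\gamma^{k+2}>\epsilon$. Suppose that $m\le H^3\xi\ln N/(15000\ln H)$. By Theorem 5.3, DRADP loses at most $\epsilon H$ on a random path with probability at most $1/N+1/4$, taken over both the features and the ordering. For some fixed ordering, this probability is therefore below $2/3$. ∎

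The factor $\ln H$ in the denominator cannot be dropped, because the lower bound is attained for polynomial $N$. For larger $N$, a gap of at most $O(\ln H)$ remains, and we do not close it. By Proposition 4.2(ii), $m^\star=O(H\ln(1/\epsilon)\,R(N,H))$. Any improvement in the order of our lower bound would thus also improve the bound $R(N,H)=\Omega(H^2\ln N/\ln H)$ of Alon (2009).

## 6 Conclusion

This paper determines, up to a logarithm of the horizon, how many transition-independent features DRADP needs. Its pessimistic bound can be exact with features that do not approximate the value function at all, and their number need only be logarithmic in the number of states. The cost is a factor of $H^2$ for each state that the optimal policy visits, which makes the requirement cubic in $H$ for deterministic problems. Knowing the rewards and the initial state does not remove this cost. It remains open how much can be saved by features that depend on the transitions but not on the rewards.

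## A Basic Properties of Value Functions and Features

**Lemma A.1** (e.g., Puterman, 2005, Chapter 6). *The operator $L$ is monotone, is a $\gamma$-contraction in $\|\cdot\|_\infty$, and satisfies $L(v+a\mathbf 1)=Lv+\gamma a\mathbf 1$ for $a\in\mathbb R$. If $\mathbf 0\le Lv-v\le\Delta\mathbf 1$, then $v\le v^\star\le v+H\Delta\mathbf 1$.*

**Lemma A.2** (Kashin, 1977; Garnaev and Gluskin, 1984). *There is an absolute constant $C_0$ such that, for all $1\le m<N$, some $\Psi\in\mathbb R^{N\times m}$ satisfies*

$$
\|z\|_2\le C_0\sqrt{\frac{\ln(eN/m)}m}\;\|z\|_1\qquad\text{whenever }\Psi^{\mathsf T}z=\mathbf 0 .
$$

**Lemma A.3** (Sauer, 1972; Dudley, 1978). *As $f$ ranges over a vector space of dimension at most $m$ of real functions on a finite set $U$, there are at most $(|U|+1)^m$ distinct sets $\{s\in U:f(s)>0\}$.*

**Lemma A.4.** *Every real square matrix $E$ satisfies $(\operatorname{tr}E)^2\le\operatorname{rank}(E)\sum_{a,b}E(a,b)^2$.*

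*Proof.* The absolute value of the trace is at most the sum of the singular values. Apply the Cauchy–Schwarz inequality to the nonzero singular values. ∎
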